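# McDiarmid's Inequality Fails for Negatively Associated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We disprove the conjecture that Lipschitz functions of negatively associated bits concentrate as they do for independent bits. The question is due to Mossel, and the conjecture appears in Pemantle and Peres (2014). We construct $n$ negatively associated, identically distributed bits and an increasing 1-Lipschitz function of them with variance $\Omega(n^2)$, the largest order possible. We derive consequences for generalization bounds, stable algorithms, local samplers and distribution learning.

## 1 Introduction

Training data is often selected so that the chosen points repel one another. Examples include survey designs (Clémençon et al., 2016), determinantal coresets (Tremblay et al., 2019) and pivotal sampling for active learning (Shimizu et al., 2024); see Tran et al. (2025) for a review. A standard formalization of repulsion is *negative association* (NA): increasing functions of disjoint sets of coordinates have nonpositive covariance (Joag-Dev and Proschan, 1983). Sums of NA bits obey the Chernoff bounds, so an NA sample estimates the risk of a fixed hypothesis at the usual rate.

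This paper concerns statistics that are not sums, such as the largest gap between true and empirical risk over a hypothesis class. For independent data, learning theory controls them with McDiarmid's inequality: a function of $n$ bits that changes by at most 1 when one bit is flipped is typically within $O(\sqrt n)$ of its mean. Mossel asked whether negative association suffices, and Pemantle and Peres (2014) stated the following.

**Conjecture.** There are constants $c_0,c>0$ such that every NA vector $Y\in\{0,1\}^n$ and every 1-Lipschitz function $f$ satisfy
$$\Pr\big[\,|f(Y)-\mathbb Ef(Y)|\ge t\,\big]\le c_0\,e^{-ct^2/n}\qquad(\forall t>0).$$

To our knowledge, the conjecture has remained open, and even a variance bound of $o(n^2)$ was not known.

**Our contributions.** We show that negative association implies no such bound. For every large $n$ we construct identically distributed NA bits and an increasing 1-Lipschitz function $f$ with
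$$\Pr\big[\,f(Y)\ge \mathbb Ef(Y)+\Omega(n)\,\big]\ge 0.49. \tag{1}$$

This follows from a stronger statement. We construct $2^{\Omega(n)}$ distributions, concentrated on sets at pairwise Hamming distance $\Omega(n)$, such that *every mixture* of them is NA. The construction also allows the expected sample size $k=\mathbb E\sum_iY_i$ to be much smaller than $n$, and then the deviation is $\Omega(k)$.

We derive four consequences. Under an NA design with equal inclusion probabilities, the uniform deviation of a class of classifiers can exceed its mean by a constant, however large the sample. The risk of an $O(1/k)$-stable algorithm can be essentially a fair coin flip. Every local Markov chain for an NA distribution can need exponential time to mix. Finally, learning NA distributions takes exponentially many samples, even in Wasserstein distance.

**Challenges and techniques.** The natural way to destroy concentration is to flip a coin and let it choose between two distant distributions. Negative association severely restricts this. Let $f,g$ be 1-Lipschitz functions of disjoint sets $I,J$ of bits, and let $|Y_I|$ be the number of ones in $I$. Then $|Y_I|\pm f$ and $|Y_J|\pm g$ are increasing, and hence
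$$\operatorname{Cov}(f,g)\le-\operatorname{Cov}(|Y_I|,|Y_J|)\le n/8.$$
This is a classical argument (Newman, 1984). Thus the coin must move a Lipschitz function of all the bits by $\Omega(n)$, but cannot do so on two disjoint sets at once.

We proceed in three steps. First, we let the coin select a coset of a linear code. The code has generators of constant weight, and any two nonzero words of its dual intersect. The second property ensures that, of any two disjoint sets of coordinates, one learns nothing about the coin.

Second, each generator creates positive correlations among a constant number of coordinates. We attach an integer *key* to every coordinate and use the code bit only to break ties. A small negatively dependent perturbation of the keys then outweighs these correlations.

Third, we must return from integers to bits. We represent an integer by a noisy number of balls thrown into bins. The delicate point is that the two test functions may split the bins between them, so that both see something about the same integer. We compare this experiment with one in which a random switch shows the integer to only one of them.

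**Approaching the conjecture via prior work.** The Chernoff bound for NA bits uses the fact that the exponential of a sum is a product of increasing functions of separate bits. General Lipschitz functions have no such factorization. The martingale proof of McDiarmid's inequality needs control of conditional distributions, and negative association is not preserved by conditioning.

Accordingly, the known positive results make assumptions that survive conditioning. Pemantle and Peres (2014) prove the tail bound $5\exp(-t^2/(16(2k+t)))$ for strongly Rayleigh measures, a subclass of NA measures that includes product and determinantal measures. Garbe and Vondrák (2018), correcting a proof of Dubhashi and Ranjan (1998), obtain concentration under negative regression. Eldan and Shamir (2022) bound the variance by $O(n^{2-c})$ when pairwise correlations are nonpositive under all external fields. By (1), none of these conclusions extends to negative association.

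**Related work.** Negative association does suffice for convex functions of sums (Shao, 2000). Further concentration inequalities for dependent bits assume stochastic covering or $\ell_\infty$-independence (Kaufman et al., 2022; Adamczak and Kavvadias, 2025). Homogeneous strongly Rayleigh measures admit rapidly mixing local chains (Anari et al., 2016).

Our construction borrows several ideas. Hiding a secret in a coset of a linear code comes from wiretap coding and secret sharing (Ozarow and Wyner, 1984; Massey, 1993). Intersecting codes were studied by Cohen and Lempel (1985), and we obtain sparse ones by a first-moment calculation in the style of Gallager (1963). The balls-and-bins process is NA when the number of balls is fixed (Dubhashi and Ranjan, 1998) or ultra log-concave (Last and Szekli, 2019). Our counts are neither, and they are dependent across blocks.

**Discussion.** Our result does not affect samplers known to be strongly Rayleigh. It shows that a proof of concentration for a sampler must use more than negative association. The constant in (1) is absolute but extremely small, and we have not optimized it. Also, our sample size is random, with standard deviation at most $\sqrt k$. We leave open whether there is a counterexample with exactly $k$ sampled points.

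## 2 Our model and preliminaries

A *sampling design* on the population $[n]$ is a random vector $Y\in\{0,1\}^n$, where $Y_i=1$ means that point $i$ is sampled. We write $|y|$ for Hamming weight and $\operatorname{dist}$ for Hamming distance. A function is *1-Lipschitz* if $|f(y)-f(y')|\le\operatorname{dist}(y,y')$. "Increasing" is always meant in the weak sense.

**Negative association.** We need the definition for coordinates in a countable partially ordered set. A random vector $W$ is NA if
$$\operatorname{Cov}\big(f(W_I),\,g(W_J)\big)\le0$$
for all disjoint index sets $I,J$ and all bounded real functions $f,g$ that are increasing in each coordinate.

Besides the integers, we use the group $\mathcal W=\mathbb Z\times\mathbb F_2$ with the partial order
$$(z,u)\le(z',u')\quad\iff\quad z<z'\ \text{ or }\ (z,u)=(z',u').$$
We call $z$ the *key* and $u$ the *payload*. The order is invariant under translations, so addition in $\mathcal W$ is increasing in each argument. The following closure properties are standard (Joag-Dev and Proschan, 1983).

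**Claim 2.1.** *Negative association is preserved by (a) applying an increasing map to each coordinate, (b) concatenating independent NA vectors, and (c) adding independent NA vectors in $\mathcal W^m$.*

*Proof.* Part (a) is immediate. For (b) and (c), let $W,W'$ be the two vectors. Since $W$ is NA, we have $\mathbb E[fg\mid W']\le\mathbb E[f\mid W']\,\mathbb E[g\mid W']$. The two factors are increasing functions of disjoint sets of coordinates of $W'$. Now use that $W'$ is NA. ∎

**Independent variables.** We write $\mu[f]$ for the expectation of $f$ under $\mu$. We write $\mu\preceq\nu$ if $\mu[f]\le\nu[f]$ for all increasing $f$. This order is preserved by taking product measures.

We use two facts about functions of independent variables. By Harris's inequality (Harris, 1960), an increasing and a decreasing function of independent bits have nonpositive covariance. By McDiarmid's inequality (McDiarmid, 1989), if changing the $i$-th variable changes $f$ by at most $c_i$, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-2t^2/\sum_ic_i^2)$.

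**Sparse codes.** Fix $D=301$. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *For each $m\ge1000$ there is a list $\mathcal E$ of at most $m$ subsets of $[m]$, each of size at most $D$, such that each $v\in[m]$ lies in at most $100D$ of them. The span $\mathcal C\subseteq\mathbb F_2^m$ of their indicator vectors satisfies:*

*(a) every nonzero word of $\mathcal C^\perp$ has weight strictly between $m/3$ and $2m/3$;*

*(b) there are $T\ge2^{m/200}$ vectors $\theta_1,\dots,\theta_T$ whose cosets $\mathcal C+\theta_j$ are at pairwise distance more than $m/1000$.*

**Binomial tails.** The following estimate bounds the effect of adding a few trials to many. It is important that it holds uniformly in the success probability and the thresholds.

**Lemma 2.3.** *Fix an integer $R\ge1$ and $\varepsilon>0$. For all $N$ large enough in terms of $R$ and $\varepsilon$, the following holds. Let $\rho\in[0,\frac12]$, and let $a,b\ge1$ be integers with $s:=a+b-1\in[N,N+R]$. Put $F(t)=\Pr[\operatorname{Bin}(t,\rho)\ge a]$ and $H(t)=\Pr[\operatorname{Bin}(t,1-\rho)\ge b]$. Then*
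$$\big(F(N+R)-F(N)\big)\big(H(N+R)-H(N)\big)\le\varepsilon\,F(s)\big(1-F(s)\big).$$

## 3 Main construction

We divide the population into $m$ blocks of $M=\lfloor n/m\rfloor$ points each, with fewer than $m$ points left over. Each block corresponds to one coordinate of the code from Lemma 2.2.

**Gadgets.** Let $Z$ be an integer random variable with $\Pr[Z=z]\propto2^{-|z|/(4D)}$. For a set $E\in\mathcal E$, draw the following independently:

- a uniform bit $r$;
- copies $(Z_v:v\in E)$ of $Z$;
- a vector $V\in\{0,1\}^E$ that equals each unit vector $\mathbf e_v$ with probability $1/D$, and equals $0$ with the remaining probability.

The *gadget* for $E$ is the vector $\xi\in\mathcal W^m$ with
$$\xi_v=(Z_v+3D\,V_v,\ r)\quad\text{for }v\in E,\qquad \xi_v=(0,0)\quad\text{otherwise}.$$
A *filler* at $v$ has coordinate $v$ equal to $(Z+3D\cdot\operatorname{Bernoulli}(1/D),\,0)$, with independent summands, and all other coordinates zero. If $v$ lies in $d_v$ sets of $\mathcal E$, we use $100D-d_v$ fillers at $v$. Then the total key $G_v$ at coordinate $v$ has a distribution that depends on neither $v$ nor $m$.

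**Parameters.** We choose absolute constants in the following order. Let $\delta=1/20000$. Let $K$ be a positive multiple of 4 with $\Pr[|G_v|\ge K/4]\le\delta$. Let $L\ge(4K/\delta)\ln(1/\delta)$ be an even integer, and put $R=L+K$. Let $N\ge24RK/\delta$ be an even integer for which Lemma 2.3 holds with $\varepsilon=\delta/(R+1)$. We require $M\ge(N+R)^2/\delta$.

For $x\in\{0,\dots,K\}$, let $\pi_x$ be the distribution of
$$S=\begin{cases}N+L+x&\text{with probability }1-2\delta,\\ N&\text{with probability }\delta,\\ \text{a uniform element of }\{N,\dots,N+R\}&\text{with probability }\delta.\end{cases}\tag{2}$$

> **Algorithm 1.** *Input:* an index $j\in[T]$.
>
> 1. **Add up the gadgets.** Draw all gadgets and fillers independently. Let $W=((G_v,U_v):v\in[m])$ be their sum, with the offset $\theta_j$ added to the payloads.
> 2. **Merge key and payload.** Reading $U_v$ as 0 or 1, let $X_v$ be $2G_v+U_v+K/2$ clipped to the interval $[0,K]$.
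> 3. **Draw the counts.** Independently for each $v$, draw $S_v\sim\pi_{X_v}$.
> 4. **Throw the balls.** For each $v$, throw $S_v$ balls independently and uniformly onto the points of block $v$. A point is sampled if it receives a ball.

We will see that all points in the blocks are sampled with the same probability, which does not depend on $j$. Each leftover point is sampled independently with that probability. Let $P_j$ be the resulting distribution on $\{0,1\}^n$.

**Theorem 3.1.** *There is an absolute constant $C$ such that for all integers $m\ge C$ and $n\ge Cm$, the distributions $P_1,\dots,P_T$, where $T\ge2^{m/200}$, have the following properties.*

*(a) Every mixture of $P_1,\dots,P_T$ is negatively associated.*

*(b) There is a number $k\in[m,Cm]$ such that every coordinate has mean $k/n$ under every $P_j$.*

*(c) There are sets $\mathcal A_1,\dots,\mathcal A_T\subseteq\{0,1\}^n$ at pairwise distance at least $\Delta:=m/2000$ such that $P_j(\mathcal A_j)\ge1-e^{-m/C}$ for all $j$.*

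**Corollary 3.2.** *There is an absolute constant $c>0$ such that for every large enough $n$ there are identically distributed NA bits $Y_1,\dots,Y_n$ and an increasing 1-Lipschitz function $f$ with*
$$\Pr[f(Y)\ge\mathbb Ef(Y)+cn]\ge0.49.$$
*In particular $\operatorname{Var}f(Y)=\Omega(n^2)$, and the conjecture is false.*

## 4 Proof of Theorem 3.1

**Proof overview.** A mixture of the $P_j$ is obtained by running Algorithm 1 with an independent random index $j$. We first prove that one gadget is NA, which makes $W$ negatively associated for each fixed $j$. We then use the code to show that $W$ stays NA when $j$ is random. Step 2 applies an increasing map. The main technical step is to show that Steps 3 and 4 turn any NA vector into an NA vector. Finally, the parities of the blocks reveal most of $U$, which places the output near the coset $\mathcal C+\theta_j$.

### 4.1 Gadgets

**Lemma 4.1.** *Each gadget is NA in $\mathcal W^m$.*

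*Proof.* It suffices to consider disjoint $I,J\subseteq E$ and bounded increasing functions $f(\xi_I)$ and $g(\xi_J)$. For $u\in\{0,1\}$ and $z\in\mathbb Z^I$, define
$$\phi_u(z)=\mathbb E\,f\big((Z_v+z_v,\,u):v\in I\big).$$
Define $\psi_u$ from $g$ in the same way. These functions are increasing. Moreover, the order on $\mathcal W$ gives
$$\phi_0(z-\mathbf 1)\le\phi_1(z)\le\phi_0(z+\mathbf 1),\tag{3}$$
where $\mathbf 1$ is the all-ones vector.

Let $\partial_v\phi_0(z)=\phi_0(z+\mathbf e_v)-\phi_0(z)$. This is the expectation of a fixed nonnegative function of $Z_I+z$. When $\|z\|_1\le4D$, the probability mass functions of $Z_I+z$ and $Z_I$ are within a factor of 2 of each other. Hence
$$\tfrac12\,\partial_v\phi_0(0)\le\partial_v\phi_0(z)\le2\,\partial_v\phi_0(0)\qquad\text{whenever }\|z\|_1\le4D.\tag{4}$$
Put $\Lambda_f=\sum_{v\in I}\partial_v\phi_0(0)$, and define $\Lambda_g$ likewise.

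*The effect of the payload.* We have $\mathbb E[f\mid r=u]=\mathbb E\,\phi_u(3DV_I)$. Apply (3) at $z=3DV_I$, and move from $z$ to $z\pm\mathbf 1$ one coordinate at a time. All points visited have $\ell_1$-norm at most $4D$, so (4) gives
$$\big|\mathbb E[f\mid r=1]-\mathbb E[f\mid r=0]\big|\le2\Lambda_f.$$
The same holds for $g$. Since $r$ is a uniform bit,
$$\operatorname{Cov}\big(\mathbb E[f\mid r],\,\mathbb E[g\mid r]\big)\le\tfrac14\cdot2\Lambda_f\cdot2\Lambda_g=\Lambda_f\Lambda_g.\tag{5}$$

*The effect of the keys.* Given $r$ and $V$, the variables $f$ and $g$ are independent. At least one of $V_I,V_J$ is zero, so
$$\big(\phi_u(3DV_I)-\phi_u(0)\big)\big(\psi_u(3DV_J)-\psi_u(0)\big)=0.$$
Therefore $\operatorname{Cov}(f,g\mid r=u)=-a_ub_u$, where $a_u,b_u\ge0$ are the expectations of the two factors. By (4),
$$a_0=\frac1D\sum_{v\in I}\big(\phi_0(3D\,\mathbf e_v)-\phi_0(0)\big)\ge\tfrac32\Lambda_f,$$
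and similarly $b_0\ge\frac32\Lambda_g$. It follows that
$$\mathbb E\operatorname{Cov}(f,g\mid r)\le-\tfrac12a_0b_0\le-\tfrac98\Lambda_f\Lambda_g.\tag{6}$$
The covariance of $f$ and $g$ is the sum of the left sides of (5) and (6), so it is nonpositive. ∎

### 4.2 Hiding the offset

**Lemma 4.2.** *For every distribution of the index $j$, the vectors $W$ and $X$ are NA.*

*Proof.* A vector with at most one non-constant coordinate is NA. This covers the fillers and a fixed offset. By Lemma 4.1 and Claim 2.1(c), $W$ is NA given $j$. Also, given $j$, the payload $U$ is uniform on $\mathcal C+\theta_j$ and independent of $G$. The distribution of $G$ does not depend on $j$.

Let $I,J\subseteq[m]$ be disjoint. They cannot both contain the support of a nonzero word of $\mathcal C^\perp$. Indeed, by Lemma 2.2(a) both words would have weight more than $m/3$, so their sum would be a word of $\mathcal C^\perp$ of weight more than $2m/3$.

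Say that $I$ contains no such support. Then no nonzero vector of $\mathbb F_2^I$ is orthogonal to the projection of $\mathcal C$ on $I$, so this projection is all of $\mathbb F_2^I$. Hence $U_I$ is uniform for each $j$, and the distribution of $W_I$ does not depend on $j$.

For bounded increasing $f(W_I)$ and $g(W_J)$, the variable $\mathbb E[f\mid j]$ is therefore constant. Consequently,
$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid j)\le0.$$
So $W$ is NA. The map $(z,u)\mapsto2z+u$ is increasing on $\mathcal W$, and shifting and clipping are increasing on $\mathbb Z$. By Claim 2.1(a), $X$ is NA. ∎

### 4.3 From integers to bits

We begin with one block, split into two sides that hold fractions $\rho$ and $1-\rho$ of its points. For an input $x$, draw $S\sim\pi_x$ and $A\sim\operatorname{Bin}(S,\rho)$, and put $B=S-A$. Thus $A$ and $B$ count the balls on the two sides. Write $\mathbb E_x$ for expectation in this experiment, and $\mathsf A_x,\mathsf B_x$ for the distributions of $A,B$.

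The next lemma compares $(A,B)$ with a mixture in which only one side at a time depends on $x$.

**Lemma 4.3.** *For each $\rho\in[0,1]$ there are a number $q\in(0,1)$ and distributions*
$$\mu_*\preceq\mu_0\preceq\dots\preceq\mu_K,\qquad\nu_*\preceq\nu_0\preceq\dots\preceq\nu_K\tag{7}$$
*on $\{0,\dots,N+R\}$ with the following property. For every $x\in\{0,\dots,K\}$, the distribution*
$$\Gamma_x=q\,(\mu_x\otimes\nu_*)+(1-q)\,(\mu_*\otimes\nu_x)$$
*has marginals $\mathsf A_x$ and $\mathsf B_x$, and all increasing real functions $f,g$ satisfy*
$$\mathbb E_x[f(A)g(B)]\le\Gamma_x[f\otimes g].\tag{8}$$

*Proof.* The statement is symmetric in the two sides, so assume $\rho\le\frac12$. Define
$$q=\delta,\qquad\mu_*=\mathsf A_0,\qquad\nu_*=\operatorname{Bin}(N,1-\rho),$$
$$\mu_x=\frac{\mathsf A_x-(1-\delta)\mu_*}{\delta},\qquad\nu_x=\frac{\mathsf B_x-\delta\nu_*}{1-\delta}.$$
These signed measures have total mass 1, and $\Gamma_x$ has the required marginals.

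*Proof that $\mu_x$ and $\nu_x$ are nonnegative.* The second branch of (2) gives $\mathsf B_x\ge\delta\nu_*$ pointwise. For $\mu_x$, fix an integer $a\ge0$ and let $\beta_t=\Pr[\operatorname{Bin}(t,\rho)=a]$. We must show that $\mathsf A_0(a)-\mathsf A_x(a)\le\delta\mathsf A_0(a)$. From (2),
$$\mathsf A_0(a)-\mathsf A_x(a)=(1-2\delta)(\beta_{N+L}-\beta_{N+L+x}),\qquad\mathsf A_0(a)\ge(1-2\delta)\beta_{N+L}+\delta\beta_N.\tag{9}$$
This settles the case $\beta_{N+L+x}\ge(1-\delta)\beta_{N+L}$.

In the remaining case, $\rho>0$ and $a\le N+L$. For $t>a$, consider the ratios
$$\gamma_t=\beta_t/\beta_{t-1}=(1-\rho)\,t/(t-a).$$
Since $(1-\delta/K)^x\ge1-\delta$, some $t^*\in(N+L,N+R]$ has $\gamma_{t^*}<1-\delta/K$. The inequality $\gamma_{t^*}<1$ means that $a<\rho t^*$, so $a\le3N/4$. Therefore every $t\in(N,N+L]$ satisfies
$$\gamma_t-\gamma_{t^*}=\frac{(1-\rho)\,a\,(t^*-t)}{(t-a)(t^*-a)}\le\frac{12R}N\le\frac\delta{2K}.$$
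By the choice of $L$, this gives $\beta_{N+L}\le(1-\frac\delta{2K})^L\beta_N\le\delta^2\beta_N$. Now (9) yields $\mathsf A_0(a)-\mathsf A_x(a)\le\delta^2\beta_N\le\delta\mathsf A_0(a)$.

*Proof of (7).* For increasing $f,g$ we have
$$\mu_x[f]-\mu_*[f]=\frac{\mathsf A_x[f]-\mathsf A_0[f]}{\delta},\qquad\nu_x[g]-\nu_*[g]=\frac{\mathsf B_x[g]-\nu_*[g]}{1-\delta}.$$
Both are nonnegative and increasing in $x$, because $\pi_0\preceq\dots\preceq\pi_K$ and $S\ge N$.

*Proof of (8).* For arbitrary $f,g$, the definitions give
$$\Gamma_x[f\otimes g]=\mathsf A_x[f]\,\nu_*[g]+\mu_*[f]\,\mathsf B_x[g]-\mu_*[f]\,\nu_*[g].$$
Hence
$$\Xi(f,g):=\mathbb E_x[f(A)g(B)]-\Gamma_x[f\otimes g]=\mathbb E_x\big[(f(A)-\mu_*[f])\,(g(B)-\nu_*[g])\big].\tag{10}$$
The form $\Xi$ is bilinear and vanishes if either argument is constant. So it suffices to prove $\Xi(f,g)\le0$ for thresholds $f=\mathbf 1\{A\ge a\}$ and $g=\mathbf 1\{B\ge b\}$ with $a,b\ge1$. Put $s=a+b-1$. There are three cases.

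If $s\ge N+R$, then $f(A)g(B)=0$ always. Since $\Gamma_x$ is a probability distribution, $\Xi(f,g)\le0$.

If $s\le N$, then $(1-f(A))(1-g(B))=0$ always. For the same reason, $\Xi(f,g)=\Xi(1-f,1-g)\le0$.

Suppose that $N<s<N+R$, and let $F,H$ be as in Lemma 2.3. Conditioning on $S$ in (10),
$$\Xi(f,g)=\mathbb E_x\operatorname{Cov}(f,g\mid S)+\mathbb E_x\big[(F(S)-\mu_*[f])\,(H(S)-\nu_*[g])\big].$$
Given $S$, the function $f$ increases in $A$ and $g$ decreases in $A$, so every conditional covariance is nonpositive. Given $S=s$ we have $g=1-f$, and this event has probability at least $\delta/(R+1)$. Thus the first term is at most
$$-\frac\delta{R+1}\,F(s)\big(1-F(s)\big).$$
Both $F(S)$ and $\mu_*[f]$ lie in $[F(N),F(N+R)]$. Likewise, $H(S)$ and $\nu_*[g]$ lie in $[H(N),H(N+R)]$. By Lemma 2.3 and the choice of $N$, the second term is at most $\frac\delta{R+1}F(s)(1-F(s))$. So $\Xi(f,g)\le0$ in this case too. ∎

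We now apply the comparison in all blocks. No constant depends on their number.

**Lemma 4.4.** *If $X\in\{0,\dots,K\}^m$ is NA, then the vector $Y\in\{0,1\}^{mM}$ produced from it by Steps 3 and 4 is NA.*

*Proof.* Let $f(Y_I)$ and $g(Y_J)$ be increasing, with $I,J$ disjoint. By enlarging $J$, we may assume it is the complement of $I$. Let $A_v$ and $B_v$ count the balls of block $v$ that land in $I$ and in $J$.

Given all these counts, the balls are independent and uniform on their respective sides. So $Y_I$ and $Y_J$ are conditionally independent, and the conditional means of $f$ and $g$ have the form $\bar f(A)$ and $\bar g(B)$. These functions are increasing, since an extra ball can only enlarge the sample. (If a side of a block is empty, we take the corresponding function to ignore that coordinate.) Thus
$$\mathbb E[fg]=\mathbb E[\bar f(A)\,\bar g(B)].$$

Apply Lemma 4.3 to each block $v$, with $\rho$ equal to the fraction of the block that lies in $I$. Mark the resulting objects with a superscript $v$. Draw switches $\tau_v\sim\operatorname{Bernoulli}(q^v)$, independently of each other and of $X$. Given $X$ and $\tau$, draw independent pairs
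$$(\tilde A_v,\tilde B_v)\sim\begin{cases}\mu^v_{X_v}\otimes\nu^v_*&\text{if }\tau_v=1,\\ \mu^v_*\otimes\nu^v_{X_v}&\text{if }\tau_v=0.\end{cases}$$
We prove three inequalities.

First, condition on $X$. The pairs $(A_v,B_v)$ are then independent. So are the pairs $(\tilde A_v,\tilde B_v)$, and their distributions are $\Gamma^v_{X_v}$. Replace the former pairs by the latter one at a time. With all other pairs fixed, each replacement is an instance of (8). Hence
$$\mathbb E[\bar f(A)\,\bar g(B)]\le\mathbb E[\bar f(\tilde A)\,\bar g(\tilde B)].\tag{11}$$
Since the marginals agree, we also have $\mathbb E\bar f(\tilde A)=\mathbb Ef$ and $\mathbb E\bar g(\tilde B)=\mathbb Eg$.

Second, condition on $\tau$. Given $X$ as well, $\tilde A$ and $\tilde B$ are independent. By (7), $\mathbb E[\bar f(\tilde A)\mid X,\tau]$ is an increasing function of $(X_v:\tau_v=1)$, and $\mathbb E[\bar g(\tilde B)\mid X,\tau]$ is an increasing function of $(X_v:\tau_v=0)$. These sets of coordinates are disjoint, and $X$ is NA and independent of $\tau$. Therefore
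$$\mathbb E[\bar f(\tilde A)\,\bar g(\tilde B)\mid\tau]\le\mathbb E[\bar f(\tilde A)\mid\tau]\ \mathbb E[\bar g(\tilde B)\mid\tau].\tag{12}$$

Third, $\mu^v_*\preceq\mu^v_x$ and $\nu^v_*\preceq\nu^v_x$ for all $x$. So the first factor on the right of (12) is increasing in $\tau$, and the second is decreasing. Harris's inequality gives
$$\mathbb E\Big[\mathbb E[\bar f(\tilde A)\mid\tau]\ \mathbb E[\bar g(\tilde B)\mid\tau]\Big]\le\mathbb Ef\ \mathbb Eg.\tag{13}$$
Together, (11)–(13) show that $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$. ∎

### 4.4 Putting it all together

Take $C$ to be a large enough integer. In particular, $M\ge C\ge(N+R)^2/\delta$.

Part (a) follows from Lemmas 4.2 and 4.4, with Claim 2.1(b) covering the leftover points.

For part (b), Lemma 2.2(a) shows that $\mathcal C^\perp$ has no word of weight 1. So for each $v$ and $j$, the bit $U_v$ is uniform and independent of $G_v$. Hence the distribution of $X_v$ depends on neither $v$ nor $j$. By symmetry within a block, all points have the same inclusion probability. Each block contains between 1 and $N+R$ sampled points, so $m\le k\le(N+R+1)m$.

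For part (c), let $\operatorname{par}(y)\in\mathbb F_2^m$ list the parities of the numbers of ones in the blocks of $y$. Define
$$\mathcal A_j=\{y:\ \operatorname{dist}(\operatorname{par}(y),\,\mathcal C+\theta_j)\le m/4000\}.$$
Flipping one bit changes at most one parity. By Lemma 2.2(b), these sets are at pairwise distance at least $m/1000-2m/4000=\Delta$.

To bound $P_j(\mathcal A_j)$, implement Step 4 by drawing $N+R$ positions in each block and using the first $S_v$. Call block $v$ *clean* if three conditions hold:

- $|G_v|<K/4$;
- the first branch of (2) is taken;
- the $N+R$ positions are distinct.

In a clean block no clipping occurs, and the number of ones is $N+L+2G_v+U_v+K/2$. This has parity $U_v$.

Each block is unclean with probability at most $\delta+2\delta+\delta=4\delta$. The number of unclean blocks is a function of independent inputs. There are at most $m$ gadgets, each affecting at most $D$ blocks, and the remaining randomness of each block affects only that block. By McDiarmid's inequality for independent variables, more than $5\delta m=m/4000$ blocks are unclean with probability at most
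$$\exp\big(-2\delta^2m/(D^2+1)\big)\le e^{-m/C}.$$
Since $U\in\mathcal C+\theta_j$, part (c) follows. ∎

*Proof of Corollary 3.2.* Let $Y\sim(P_1+P_2)/2$ and $\eta=\Delta/16$. For $j=1,2$, put
$$\mathcal B_j=\{y\in\mathcal A_j:\ k-\eta\le|y|\le k+\eta\}.$$
Negative association gives $\operatorname{Var}|Y|\le k\le Cm$. By Chebyshev's inequality and Theorem 3.1(c), for all large $m$ and all $n\ge Cm$,
$$\Pr[Y\in\mathcal B_j]\ge0.49\qquad(j=1,2).\tag{14}$$

Let $f(y)=\max_{h\in\mathcal B_1}\langle h,y\rangle$. This function is increasing, 1-Lipschitz and at most $k+\eta$. On $\mathcal B_1$ it is at least $k-\eta$. For $h\in\mathcal B_1$ and $y\in\mathcal B_2$,
$$\langle h,y\rangle=\tfrac12\big(|h|+|y|-\operatorname{dist}(h,y)\big)\le k+\eta-8\eta.$$
So $\mathbb Ef(Y)\le k+\eta-0.49\cdot8\eta\le k-2\eta$, and $f\ge\mathbb Ef(Y)+\eta$ on $\mathcal B_1$. Finally, take $m=\lfloor n/C\rfloor$. ∎

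## 5 Applications and special cases

Throughout this section, $m$ is large and $n\ge Cm$. Unless stated otherwise, $Y\sim(P_1+P_2)/2$. This is an NA design with equal inclusion probabilities and expected sample size $k=\Theta(m)$.

**Generalization bounds.** Give every point of the population the label 1. The risk of a classifier $h\in\{0,1\}^n$ and its unbiased Horvitz–Thompson estimate are
$$\operatorname{err}(h)=1-\frac{|h|}n,\qquad\widehat{\operatorname{err}}(h)=\frac{|Y|-\langle h,Y\rangle}k.$$
For a class $\mathcal H$, consider the uniform deviation $\Phi=\max_{h\in\mathcal H}(\operatorname{err}(h)-\widehat{\operatorname{err}}(h))$. The usual proof of a generalization bound starts by replacing $\Phi$ with its mean. For independent or strongly Rayleigh designs, this costs $O(1/\sqrt k)$ at any fixed confidence level, for every class.

For our design it can cost a constant. Take $\mathcal H=\mathcal B_1$. We always have $\Phi\le1-(k-\eta)/n$. If $Y\in\mathcal B_1$, choosing $h=Y$ gives $\Phi\ge1-(k+\eta)/n$. If $Y\in\mathcal B_2$, every $h\in\mathcal H$ satisfies
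$$\widehat{\operatorname{err}}(h)=\frac{\operatorname{dist}(h,Y)+|Y|-|h|}{2k}\ge\frac{7\eta}k.$$
By (14), $\mathbb E\Phi\le1-(k-\eta)/n-3\eta/k$. Since $k\le n$,
$$\Pr[\Phi\ge\mathbb E\Phi+\eta/k]\ge0.49,\qquad\text{where }\eta/k=\Omega(1).$$

**Stable algorithms.** Give every point the label 0, and use the absolute loss. Consider the algorithm that predicts the constant $\min\{1,\operatorname{dist}(Y,\mathcal A_1)/\Delta\}$. Adding or removing one sampled point changes its loss anywhere by at most $1/\Delta=O(1/k)$. Under independent sampling, any algorithm this stable has risk typically within $O(1/\sqrt k)$ of its mean. Under our design, the risk is 0 with probability at least $0.49$ and 1 with probability at least $0.49$. This example concerns the fluctuation of the risk itself, rather than its gap to the training loss.

**Local samplers.** Consider any Markov chain whose stationary distribution is that of $Y$, and whose steps change fewer than $\Delta$ bits. Start it from the stationary distribution conditioned on $\mathcal A_1$. At all times, its density relative to the stationary distribution is at most 3.

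To reach $\mathcal A_2$, the chain must visit the complement of $\mathcal A_1\cup\mathcal A_2$, which has stationary mass at most $e^{-m/C}$. So it reaches $\mathcal A_2$ within $t$ steps with probability at most $3te^{-m/C}$. Its mixing time is therefore $e^{\Omega(k)}$.

**Distribution learning.** Suppose a learner receives independent draws from an unknown NA distribution $P$ on $\{0,1\}^n$ and outputs an estimate $\hat P$. We measure its error by the Wasserstein distance $W_1(\hat P,P)$, the supremum of $\hat P[f]-P[f]$ over 1-Lipschitz $f$. For product distributions, expected error $\varepsilon n$ takes $O(\varepsilon^{-2})$ draws. For NA distributions and a small enough constant $\varepsilon$, we show that it takes $2^{\Omega(n)}$ draws.

Take $m=\lfloor n/C\rfloor$. Discarding one index if necessary, assume $T$ is even, and group the indices into pairs. Form a set $\mathcal J$ by choosing one index from each pair, independently and uniformly. Let $P$ be the uniform mixture of $(P_j:j\in\mathcal J)$, which is NA.

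The functions $\varphi_j(y)=\max\{0,\Delta/2-\operatorname{dist}(y,\mathcal A_j)\}$ have disjoint supports. If $y$ and $y'$ lie in the supports of $\varphi_i$ and $\varphi_j$ with $i\ne j$, then $\varphi_i(y)+\varphi_j(y')\le\operatorname{dist}(y,y')$. So every signed sum $\sum_j\pm\varphi_j$ is 1-Lipschitz. By Theorem 3.1(c),
$$W_1(\hat P,P)\ge\sum_j\big|\hat P[\varphi_j]-P[\varphi_j]\big|\ge\sum_j\Big|\hat P[\varphi_j]-\frac\Delta T\mathbf 1\{j\in\mathcal J\}\Big|-\Delta e^{-m/C}.$$

Reveal to the learner the index behind each draw. After at most $T/8$ draws, at least $3T/4$ indices belong to pairs that have not appeared. For each of them, $\mathbf 1\{j\in\mathcal J\}$ is still a fair coin, so its term has conditional expectation at least $\Delta/(2T)$. The expected error is thus at least $3\Delta/8-\Delta e^{-m/C}=\Omega(n)$.

## A Proofs of the lemmas in Preliminaries

*Proof of Lemma 2.2.* For $\alpha\le\frac12$, a Hamming ball of radius $\alpha m$ has at most $2^{h_2(\alpha)m}$ points, where $h_2$ is the binary entropy. We have $h_2(1/3)<0.92$ and $h_2(0.001)<0.012$.

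Draw $\lceil0.95m\rceil$ independent generators, each the sum in $\mathbb F_2^m$ of $D$ independent uniformly random unit vectors. A fixed word of weight $\omega m$ is orthogonal to one generator with probability $(1+(1-2\omega)^D)/2$.

Call the word *forbidden* if $\omega\in[0.01,\frac13]\cup[\frac23,1]$. Since $D$ is odd, for a forbidden word this probability is at most $(1+0.98^{301})/2<2^{-0.99}$. The expected number of forbidden words orthogonal to all generators is therefore at most
$$2\cdot2^{0.92m}\cdot2^{-0.99\cdot0.95m}<1.$$
Fix generators for which there is no such word.

Let $\mathcal V$ be the set of words of weight less than $0.01m$ that are orthogonal to all generators. The sum of two of them has weight less than $0.02m$ and is not forbidden, so it lies in $\mathcal V$. Thus $\mathcal V$ is a subspace. A uniform element of $\mathcal V$ has expected weight equal to half the size of the union of the supports. So this union has fewer than $0.02m$ coordinates.

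Let $Q$ consist of these coordinates, together with those that occur in more than $100D$ generators. There are at most $0.01m$ of the latter, so $|Q|\le0.03m$. Form $\mathcal E$ by removing $Q$ from the support of every generator and adding the singletons $\{v\}$ for $v\in Q$. Then $|\mathcal E|\le0.98m+1\le m$, and the size and degree bounds hold.

A word of $\mathcal C^\perp$ vanishes on $Q$ and is orthogonal to the original generators. If it is nonzero, it is neither in $\mathcal V$ nor forbidden. This proves (a).

For (b), choose the offsets greedily. At most $2^{0.98m+1}\cdot2^{0.012m}$ vectors lie within distance $m/1000$ of a given coset. So we can choose at least $2^{0.008m-1}\ge2^{m/200}$ offsets. ∎

*Proof of Lemma 2.3.* The case $\rho=0$ is trivial, so let $\rho>0$. Assume $N\ge\max\{R^2,18R\}$. Write $\beta_t(i)=\Pr[\operatorname{Bin}(t,\rho)=i]$. For $t\in(N,N+R]$ we have $F(t)-F(t-1)=\rho\,\beta_{t-1}(a-1)=\frac at\beta_t(a)$. Hence
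$$F(t)-F(t-1)\le\min\Big\{\rho\big(1-F(t-1)\big),\ \frac at\,F(t)\Big\}.\tag{15}$$
Also, $H(t)-H(t-1)\le\beta_t(t-b)$ and $t-b\ge a-R$.

*Case 1: $a\le3N/4$.* By (15), $F(t)\le4F(t-1)$ and $1-F(t-1)\le2(1-F(t))$. So throughout $[N,N+R]$ we have $F\le4^RF(s)$ and $1-F\le4^R(1-F(s))$. Put $\lambda=\max\{\rho,a/N\}$. Summing (15),
$$F(N+R)-F(N)\le R\,4^R\lambda\min\{F(s),1-F(s)\}\le2R\,4^R\lambda\,F(s)\big(1-F(s)\big).\tag{16}$$

Fourier inversion gives the standard estimate
$$\beta_t(i)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2t\rho(1-\rho)u^2/\pi^2}\,du\le\frac1{\sqrt{t\rho(1-\rho)}}.$$
Since $\rho\le\frac12$, it follows that $\rho\,\beta_t(i)\le N^{-1/2}$ for all $t\ge N$ and all $i$. For $t\in(N,N+R]$ and $i=t-b$, we also have
$$\frac aN\,\beta_t(i)\le\frac{i+R}N\,\beta_t(i)\le\frac tN\,\rho\,\beta_{t-1}(i-1)+\frac RN\le3N^{-1/2}.$$
Thus $\lambda\,(H(N+R)-H(N))\le3RN^{-1/2}$. Together with (16), this proves the inequality with $6R^24^RN^{-1/2}$ in place of $\varepsilon$.

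*Case 2: $a>3N/4$.* For $t\in(s,N+R]$ we have $t\ge a+1$, so (15) gives $F(t)\le tF(t-1)\le2NF(t-1)$. Hence
$$F(N+R)-F(N)\le(2N)^RF(s).$$
Since $N-b+1\ge a-R\ge2N/3$ and $\rho\le\frac12$, Hoeffding's inequality gives
$$H(N+R)-H(N)\le1-H(N)=\Pr[\operatorname{Bin}(N,\rho)\ge N-b+1]\le e^{-N/18}.$$
Moreover, $F(s)=1-H(s)\le1-H(N)\le\frac12$. This proves the inequality with $2(2N)^Re^{-N/18}$ in place of $\varepsilon$.

In both cases the factor depends only on $N$ and $R$, and tends to 0 as $N\to\infty$. ∎
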